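\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\pl}{\mathsf{poly}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax Regret for Linear--Quadratic Control with Multiplicative Noise: Theory and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online linear--quadratic control when the system matrices are random, are redrawn at every step from an unknown law, and are never observed. The learner has one trajectory and one mean-square stabilizing gain, and the state need not have a bounded fourth moment under any controller. We prove that, with $n$ states and $m$ inputs, the minimax expected regret is of order $mn^{3/2}\sqrt T$, with no logarithmic factor, once the horizon $T$ exceeds a polynomial in the dimensions. This is $n$ times the known rate for additive noise. If the noise has effective rank $r$, the order is $mn^{3/2}\sqrt{T/r}$. The upper bound is attained in polynomial time by a model-free actor--critic algorithm built on martingale estimating equations with compactly supported test functions. The lower bound holds even when the mean dynamics are known. Finally, for standard Gaussian additive noise, we show that the factor $n^{3/2}$ persists up to horizons exponential in $n$ and falls to $n^{5/4}$ as $T\to\infty$.
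\end{abstract}

\section{Introduction}

A controller that learns while it operates has three jobs: 1) to \textbf{stabilize} a system it does not know; 2) to \textbf{probe} that system, at a cost; and 3) to \textbf{improve} its feedback law from the responses. Regret measures all three at once, and the linear--quadratic (LQ) regulator is the standard model in which to study it. For fixed system matrices and additive noise, the theory is well developed. \citet{AS11} prove regret of order $\sqrt T$ up to logarithms, and \citet{CKM19} and \citet{MTR19} attain it efficiently. \citet{SF20} identify the optimal rate as $m\sqrt{nT}$, up to logarithms and system constants, for $n$ states and $m$ inputs. Model-free methods also reach $\sqrt T$ \citep{CK21}, although standard ones are less efficient than model-based methods by a factor that grows with the dimension \citep{TR19}.

In many systems, however, the noise grows with the state and the control. Actuators fail at random, and motor commands carry errors proportional to their size \citep{Tod05}. The appropriate model has \emph{multiplicative} noise, meaning that the system matrices are themselves random. Its solution for a known law is classical \citep{Won67,AKG77}. The optimal gain depends on the second moments of the matrices, so identifying the mean dynamics is not enough.

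Much less is known about learning in this model. \citet{GMS21} prove that policy gradient converges, using independent rollouts. \citet{Xing22} identify the system from multiple trajectories, \citet{DL21} give confidence bounds for identification, and \citet{CP20,CP22} bound the suboptimality of controllers designed from a data set. These results do not bound the cost paid while learning. \citet{HJZ25} do bound it, obtaining regret of order $N^{3/4}$ up to logarithms over $N$ episodes, for a scalar state in continuous time. \citet{Sat21} obtain square-root regret on one trajectory for Markov jump systems, where the matrices take finitely many values and the current mode is observed. To our knowledge, no sublinear regret bound was known for one trajectory with general unobserved multiplicative noise. Nor was it known whether this problem is harder than the additive one.

The main obstacle is heavy tails. A stable recursion with random coefficients typically has power-law tails, even if every noise variable is Gaussian \citep{Kes73}. Analyses of the additive problem keep the state logarithmically bounded, which is impossible here. Ordinary least squares for second moments involves even the eighth moment of the state, whereas mean-square stability gives little more than the second.

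This paper determines the minimax regret. Under a fourth-moment bound on \emph{one step} of the noise, it is of order
\[
mn^{3/2}\sqrt{T/r},
\]
where $r\in\{1,\dots,n\}$ is an effective rank of the noise and $r=1$ is the general case (Theorems \ref{thm:upper} and \ref{thm:lower}). Heavy tails therefore cost nothing in $T$, while multiplicative noise costs a factor of $n$ in general. A model-free algorithm attains this rate. For standard Gaussian additive noise there is also a second regime. At very long horizons, the learner gains by waiting for an unusually small state before probing (Theorem \ref{thm:gauss}).

Several ingredients have precedents. Our estimating equations are discrete-time forms of the martingale orthogonality conditions of \citet{JZ22}, in which a temporal-difference (TD) error is multiplied by an adapted test function and, for the actor, by the score of the action. Downweighting large states is known in heavy-tailed autoregression \citep{Ling05}. Fitting quadratic action values goes back to \citet{BYB94}, our value iteration argument is that of \citet{LR06}, and the gain update is the Newton step of \citet{Hew71}. Falling back on a known stabilizer is common with additive noise \citep{CCK20,LM23}. The lower bound balances probing against estimation as in \citet{SF20}, and uses the van Trees inequality as in \citet{ZS22}. The hard instances are of a different kind from theirs, since the unknown is a correlation inside the noise.

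Section \ref{sec:setup} states the problem. Section \ref{sec:main} develops the algorithm and the two matching bounds. Section \ref{sec:ext} treats very long horizons, Section \ref{sec:app} gives two applications, and Section \ref{sec:con} concludes. The appendices contain a comparison with additive noise, the standard results we use, and all proofs.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. A number $\kappa\ge2$ will bound all the dimension-free parameters of the system. The positive constants $C$ and $c$ depend only on $\kappa$. The symbol $\pl$ denotes a quantity $C(n+m)^{j}$ with an absolute exponent $j$. All three may change from line to line.

The state $x_t\in\R^n$ and the control $u_t\in\R^m$ satisfy
\begin{equation}\label{eq:dyn}
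x_{t+1}=A_tx_t+B_tu_t+w_t=M_tz_t+w_t,\qquad M_t=[A_t\;\;B_t],\qquad z_t=(x_t,u_t).
\end{equation}
The sequences $(M_t)$ and $(w_t)$ are i.i.d.\ and independent of each other, and $w_t$ has mean zero and covariance $W$. The entries of $M_t$ may be dependent. Step $t$ costs $z_t^\top Sz_t$, where $S=\operatorname{diag}(Q,R)$. A learner chooses $u_t$ from $x_0,\dots,x_t$ and its own independent randomness. Let $\f_t$ be the history up to and including $x_t$ and $u_t$.

For $P\succeq0$ and a gain $K\in\R^{m\times n}$, define
\[
H(P)=S+\E[M^\top PM],\qquad \Pi_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad H_K(P)=\Pi_K^\top H(P)\Pi_K.
\]
Subscripts $x$ and $u$ denote blocks. The Riccati map is the Schur complement $\mathcal R(P)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}$ of $H=H(P)$, so that $x^\top\mathcal R(P)x=\min_u z^\top H(P)z$.

\begin{definition}
A gain $K$ is \emph{(mean-square) stabilizing} if the increasing iterates $H_K^{\,j}(0)$ have a finite limit $P_K$. It is \emph{good} if in addition $P_K\preceq2\kappa I$.
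\end{definition}

A stabilizing gain has long-run average cost $\tr(P_KW)$. We impose the following conditions, in which $r\in\{1,\dots,n\}$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $I\preceq S\preceq\kappa I$, and a given gain $K_0$ satisfies $P_{K_0}\preceq\kappa I$.
\item $\tr W\le\kappa n$, and for all $z\in\R^{n+m}$ and $0\preceq P\preceq I$,
\[
\E|Mz|^2\le\kappa|z|^2,\qquad \Var\big((Mz+w)^\top P(Mz+w)\big)\le\frac\kappa r\,(n+|z|^2)^2 .
\]
\item For every polynomial $\varphi(w)=w^\top Fw+b^\top w+b_0$ with $F$ symmetric,
\[
\E\big[\varphi(w)^2\one\{|w|^2\le\kappa n\}\big]\ge\kappa^{-1}\big(\|F\|_F^2+|b|^2+b_0^2/n\big).
\]
\end{enumerate}
\end{assumption}

The learner knows $S$, $K_0$, $\kappa$ and $r$, and nothing else about the laws of $M$ and $w$. For $r=1$, condition (ii) amounts to a fourth-moment bound on one step. Larger $r$ means that the noise is spread over more directions; see Section \ref{sec:app}. Condition (iii) says that $w$ is nondegenerate. It holds for $w\sim\mathcal N(0,W)$ whenever $W\succeq I$ and $\kappa\ge324\tr W/n$; see Appendix B. Assumption \ref{ass} is in force throughout.

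\begin{lemma}\label{lem:ric}
The iterates $\mathcal R^j(0)$ increase to a fixed point $P^*$ with $I\preceq P^*\preceq\kappa I$, and $P^*\preceq P_K$ for every stabilizing $K$. Put $H^*=H(P^*)$ and $K^*=-(H_{uu}^*)^{-1}H^*_{ux}$. If $\|K-K^*\|\le\varepsilon_0:=1/(2\kappa)$, then $K$ is good and $\|P_K-P^*\|\le C\|K-K^*\|^2$.
\end{lemma}

Thus $K^*$ is the optimal gain, with average cost $J^*=\tr(P^*W)$. Starting from $x_0=0$, define
\[
\Reg_T=\E\sum_{t<T}z_t^\top Sz_t-TJ^*,\qquad D_T=\E\sum_{t<T}|u_t-K^*x_t|^2 .
\]
Completing the square gives
\begin{equation}\label{eq:square}
z^\top H^*z=x^\top P^*x+(u-K^*x)^\top H^*_{uu}(u-K^*x).
\end{equation}
At $z_t$, the left side equals $z_t^\top Sz_t+\E[x_{t+1}^\top P^*x_{t+1}\mid\f_t]-J^*$. Hence, whenever the expected cost is finite,
\begin{equation}\label{eq:reg}
\Reg_T=\E\sum_{t<T}(u_t-K^*x_t)^\top H^*_{uu}(u_t-K^*x_t)-\E\,x_T^\top P^*x_T\le CD_T.
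\end{equation}

The assumption allows heavy tails. If $n=m=1$, $w_t\sim\mathcal N(0,1)$, and $A_t,B_t$ are independent $\mathcal N(0,0.9)$ variables, then $\E x_{t+1}^4\ge2.43\,\E x_t^4$ under every controller. The next lemma lists the properties that do hold.

\begin{lemma}\label{lem:stab}
There are $\gamma=\gamma(\kappa)\in(0,1)$ and $L=Cn\ge n$ with the following properties. Let $K$ be good, let $x_0$ be fixed, and let $u_t=Kx_t+\xi_t$ with $(\xi_t)$ adapted and $|\xi_t|\le\bar\xi\le1$.
\begin{enumerate}[(i)]
\item For $p\in\{2,2+2\gamma\}$, $\;\E|x_t|^p\le C(n^{p/2}+e^{-ct}|x_0|^p)$.
\item The chain with $\xi\equiv0$ has an invariant law $\mu_K$ such that
\[
\int|x|^2\dd\mu_K\le Cn,\qquad \int_{|x|^2\le L}xx^\top\dd\mu_K\succeq cI.
\]
\item For every $1$-Lipschitz $h:\R^n\to\R$,
\[
\E\Big|\frac1N\sum_{t<N}h(x_t)-\int h\,\dd\mu_K\Big|^2\le C\Big(\frac{n+|x_0|^2}N+\bar\xi^2\Big).
\]
\item If $\xi\equiv0$, $E=K-K^*$ and $\Sigma^*=\int xx^\top\dd\mu_{K^*}$, then
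\[
\sum_{t<N}\E|Ex_t|^2\le CN\tr(E\Sigma^*E^\top)+C|x_0|^2 .
\]
\end{enumerate}
\end{lemma}

\section{Theoretical Foundation of Minimax Learning}\label{sec:main}

We construct the critic and the actor separately, combine them, and then prove that the result cannot be improved. Whenever a procedure meets a singular matrix, it uses the pseudo-inverse.

\subsection{Policy Evaluation}

For each $P$, the variable $x_{t+1}^\top Px_{t+1}-z_t^\top\E[M^\top PM]z_t-\tr(PW)$ is a martingale difference. It is therefore orthogonal to every bounded adapted test function. We use test functions that vanish when $|x_t|^2>L$. This creates no bias, and it removes all large excursions from the estimating equation. The excursions do contribute to the cost, but a quadratic function is determined by its values on a ball.

The procedure runs for $N$ steps with a gain $K$, in one of two modes.
\begin{itemize}
\item \emph{Optimizing mode.} Play $u_t=Kx_t+\xi_t$, with $\sqrt m\,\xi_t$ i.i.d.\ uniform on $\{-1,0,1\}^m$. Put $\zeta_t=z_t$.
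\item \emph{Evaluating mode.} Play $u_t=Kx_t$. Put $\zeta_t=x_t$.
\end{itemize}
Let $\psi(\zeta)=(1,(\zeta_i\zeta_j)_{i\le j})$. For symmetric $P$, let the symmetric matrix $F(P)$ and the number $J(P)$ solve
\begin{equation}\label{eq:fit}
\sum_{t<N}\one\{|x_t|^2\le L\}\,\psi(\zeta_t)\Big[x_{t+1}^\top Px_{t+1}\one\{|x_{t+1}|^2\le\sqrt N\}-\zeta_t^\top F(P)\zeta_t-J(P)\Big]=0 .
\end{equation}
Set $\hat P_0=0$. In optimizing mode, let $\hat H_i=S+F(\hat P_i)$ and let $\hat P_{i+1}$ be its Schur complement. In evaluating mode, let $\hat P_{i+1}=\Pi_K^\top S\Pi_K+F(\hat P_i)$. Stop at $i=\lceil2\kappa\log N\rceil$. The output is $\hat H=\hat H_i$ in the first mode, and $(\hat P,\hat J)=(\hat P_i,J(\hat P_i))$ in the second.

\begin{lemma}\label{lem:critic}
Let $K$ be good, $\ell\ge1$ and $N\ge\pl\cdot\ell^2$. Put $\varepsilon=\pl\cdot\ell/\sqrt N$. With probability at least $1-\pl\cdot e^{-\ell}-C(1+|x_0|^2)e^{-cN}$, the optimizing mode gives $\|\hat H-H^*\|\le\varepsilon$. With the same probability, the evaluating mode gives
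\[
\hat P\succeq0,\qquad\|\hat P-P_K\|+|\hat J-\tr(\hat PW)|\le\varepsilon .
\]
\end{lemma}

The polynomial factors will enter only the lower-order part of the regret. Evaluation requires no probing, so it can use a long sample once $K$ is near $K^*$.

\subsection{Policy Gradient}

Fix $K$ and a critic $(\hat P,\hat J)$, and let $G=H(\hat P)_{ux}+H(\hat P)_{uu}K$. For an exact critic, $2G$ is the natural policy gradient of the average cost \citep{GMS21}. The leading term of the regret comes from estimating this matrix.

For $1\le\rho\le L$, define the cutoff $\chi(x)=\min\{1,(2-|x|/\sqrt\rho)_+\}$. With $\sigma_t$ i.i.d.\ uniform on $\{-1,1\}^m$ and an amplitude $\eta>0$, play
\begin{equation}\label{eq:probe}
u_t=Kx_t+\eta\chi(x_t)\sigma_t
\end{equation}
for $N$ steps. The TD error is $\delta_t=z_t^\top Sz_t+x_{t+1}^\top\hat Px_{t+1}-x_t^\top\hat Px_t-\hat J$. The only part of $\E[\delta_t\mid\f_t]$ that is odd in $\sigma_t$ is $2\eta\chi(x_t)\sigma_t^\top Gx_t$. Consequently,
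\begin{equation}\label{eq:pg}
\E\big[\delta_t\chi(x_t)\sigma_tx_t^\top\,\big|\,\f_{t-1},x_t\big]=2\eta\,G\,\chi(x_t)^2x_tx_t^\top .
\end{equation}
Given an estimate $\hat\Gamma$ of $\Gamma=\int\chi^2xx^\top\dd\mu_K$, we take one Newton step:
\begin{equation}\label{eq:newton}
\hat G=\frac1{2\eta N}\sum_{t<N}\delta_t\chi(x_t)\sigma_tx_t^\top\,\hat\Gamma^{-1},\qquad\tilde K=K-\hat H_{uu}^{-1}\hat G .
\end{equation}

A bound on $\|\tilde K-K^*\|_F$ would lose a factor of $n$ in Lemma \ref{lem:stab}(iv), because a single eigenvalue of $\Sigma^*$ can be of order $n$. We therefore bound the error separately in every direction of the state space.

\begin{lemma}\label{lem:actor}
Let $x_0,K,\hat H,\hat P,\hat J,\hat\Gamma$ and $\eta$ be fixed, with $\hat P\succeq0$ and $\eta^2m\le1$. Suppose that
\begin{gather*}
\|K-K^*\|+\|\hat H-H^*\|\le\varepsilon_1\le\varepsilon_0,\qquad\Gamma\succeq gI\succ0,\qquad\|\hat\Gamma-\Gamma\|\le g/2,\\
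\|\hat P-P_K\|+|\hat J-\tr(\hat PW)|\le\varepsilon_2\le\min\{\varepsilon_1,1/n\}.
\end{gather*}
Let $v\ge n$ bound $\Var(x_{t+1}^\top\hat Px_{t+1}\mid\f_t)$ on $\{\chi(x_t)>0\}$. Put
\[
\beta^2=\|\hat\Gamma-\Gamma\|^2+\pl\cdot\big((1+|x_0|^2)/N+\eta^2\big).
\]
Then
\[
\big\|\E\,(\tilde K-K^*)^\top(\tilde K-K^*)\big\|\le\frac{Cmv}{g\eta^2N}\Big(1+\frac\beta g\Big)+C\Big(\varepsilon_1^4+\varepsilon_2^2+\frac{\varepsilon_1^2\beta^2}{g^2}\Big).
\]
\end{lemma}

\subsection{An Actor--Critic Algorithm}

With $\rho=L$, we may take $g=c$ and $v=Cn^2/r$. Probing then costs about $m\eta^2N$, and using $\tilde K$ for $T$ steps costs about $Tnmv/(\eta^2N)$. Algorithm \ref{alg} balances these two terms.

It also needs a guard. A wrong estimate may destabilize the system, and an exponentially large cost on a rare event would ruin the expected regret. The guard's threshold must be a high power of $T$, since even $K^*$ produces polynomially large states.

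\begin{algorithm}[ht]
\caption{Actor--Critic Algorithm for Multiplicative Noise (one run of length $T$)}\label{alg}
\textbf{Inputs}: $S$, $K_0$, $\kappa$, $r$ and $T$. Set
\[
N_1=\lceil T^{3/8}\rceil,\quad N=\lceil T^{3/4}\rceil,\quad\rho=L,\quad\eta^2=\frac{\sqrt{n^3T/r}}N,\quad\Lambda=nT^{1/\gamma}.
\]
\textbf{Learning procedure}:
\begin{enumerate}
\item Run the optimizing mode with $K_0$ for $N_1$ steps, and set $K_1=-\hat H_{uu}^{-1}\hat H_{ux}$. If $\|K_1\|^2>2\kappa$, replace $K_1$ by $K_0$.
\item Run the evaluating mode with $K_1$ for $N$ steps to obtain $(\hat P,\hat J)$. Let $\hat\Gamma$ be the average of $\chi(x_t)^2x_tx_t^\top$ over these steps.
\item Play \eqref{eq:probe} with $K=K_1$ for $N$ steps, and compute $\tilde K$ by \eqref{eq:newton}. Set $K_2=\tilde K$ if $\|\tilde K-K_1\|\le\varepsilon_0/2$, and $K_2=K_1$ otherwise.
\item Play $u_t=K_2x_t$ for the remaining steps.
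\end{enumerate}
\textbf{Guard}: from the first time $\tau\ge N_1$ at which $|x_\tau|^2>\Lambda$, play $u_t=K_0x_t$ until the run ends.
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an integer $T_0\le\pl$ with the following property. Execute Algorithm \ref{alg} in consecutive runs of lengths $T_0,2T_0,4T_0,\dots$ along one trajectory. Then, for every system satisfying Assumption \ref{ass} and every $T\ge1$,
\[
\Reg_T\le C\,mn^{3/2}\sqrt{T/r}+\pl\cdot T^{2/5}.
\]
\end{theorem}

The learner does not need to know $T$. It only solves linear systems of polynomial size, and it never forms an estimate of the dynamics.

\subsection{A Matching Lower Bound}

Let $n\ge2$, $S=I$ and $K_0=0$. Fix an integer $1\le k\le n/2$ and write $x=(x^\circ,y)\in\R^k\times\R^{n-k}$. For $\Theta\in\R^{m\times(n-k)}$ with $\|\Theta\|\le1/2$, define a covariance matrix $\Sigma_\Theta$ by
\begin{equation}\label{eq:hard}
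q(z):=z^\top\Sigma_\Theta z=\tfrac1{16}\big(|z|^2+2u^\top\Theta y\big).
\end{equation}
The first $k$ rows of $M$ are independent $\mathcal N(0,\Sigma_\Theta/k)$ vectors, and the other rows vanish. The additive noise is Gaussian with $W=\operatorname{diag}(\omega I_k,I_{n-k})$, where $\omega\in\{1,n/k\}$.

The mean dynamics are zero, yet the optimal control is $u=-\Theta y/16$: noise injected through the actuator partly cancels noise injected through the state. The learner sees $\Theta$ only through the variance of $x^\circ_{t+1}$. Each step thus supplies one noisy scalar measurement of about $mn$ unknowns.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\kappa\ge648$, $n\ge2$, $k=\min\{r,\lfloor n/2\rfloor\}$ and $T\ge C_0m^2n^3/r$. Suppose that either (a) $\omega=n/k$, or (b) $\omega=1$ and $T\le e^{n/16}$. The systems above satisfy Assumption \ref{ass}, and every learner has
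\[
\sup_\Theta\Reg_T\ge c_0\,mn^{3/2}\sqrt{T/r},
\]
even if it knows everything about the system except $\Theta$.
\end{theorem}

Hence, for $n\ge2$ and $\kappa\ge648$, the minimax regret under Assumption \ref{ass} is of order $mn^{3/2}\sqrt{T/r}$ for all $T\ge\pl$.

\section{Extension to Very Long Horizons}\label{sec:ext}

Let $\mathfrak R_T$ be the minimax regret over the systems that satisfy Assumption \ref{ass} with $r=1$ and have $w\sim\mathcal N(0,I)$. By Theorems \ref{thm:upper} and \ref{thm:lower}(b), $\mathfrak R_T$ is of order $mn^{3/2}\sqrt T$ for $\pl\le T\le e^{n/16}$. We now show that some upper limit on $T$ is necessary for this subclass.

A probe at state $x$ has a signal proportional to $|x|$, while its TD error has variance at most of order $n+|x|^4$. The information per unit of probing cost is therefore about $|x|^2/(n+|x|^4)$. This is $1/n$ at a typical state, but $1/\sqrt n$ when $|x|^2\approx\sqrt n$. States that small are extremely rare in high dimension, but a learner with enough time can wait for them.

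We make two changes to Algorithm \ref{alg}. The cutoff $\chi$ uses $\rho=\sqrt n$. The amplitude is
\[
\eta^2=\min\Big\{\frac1m,\;\frac{n^{5/4}\sqrt T}{N\hat f}\Big\},
\]
where $\hat f$ is the average of $\chi(x_t)^2$ in stage 2 and $1/0=\infty$.

\begin{theorem}\label{thm:gauss}
For $n\ge3$, $m\ge1$ and $\kappa\ge648$,
\[
c\,mn^{5/4}\le\liminf_{T\to\infty}\frac{\mathfrak R_T}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathfrak R_T}{\sqrt T}\le C\,mn^{5/4}.
\]
The modified algorithm attains the upper bound.
\end{theorem}

\section{Applications}\label{sec:app}

In both examples, $w\sim\mathcal N(0,I)$ and Assumption \ref{ass}(i) holds. Only condition (ii) needs checking, and we allow $\kappa$ to be enlarged by a dimension-free amount.

\subsection{Gaussian Coefficient Noise}

Let $M_t=\bar M+\sum_j\alpha_{tj}M^{(j)}$, with independent standard normal $\alpha_{tj}$ and $\E|Mz|^2\le\kappa|z|^2$. The mean $\bar M$, the directions $M^{(j)}$ and their number are all unknown. Given $z$, the next state $x'$ is Gaussian, with mean $\bar Mz$ and some covariance $V$. For $0\preceq P\preceq I$,
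\[
\Var(x'^\top Px')=2\tr\big((PV)^2\big)+4z^\top\bar M^\top PVP\bar Mz\le4\|V\|\,\E|x'|^2 .
\]
Condition (ii) therefore holds with rank $r$ if $\operatorname{Cov}(Mz)\preceq(\kappa/r)|z|^2I$ for all $z$. This is always true for $r=1$, which gives a leading term $mn^{3/2}\sqrt T$. If the entries of $M$ are independent with variances at most $\kappa/n$, it is true for $r=n$, which gives $mn\sqrt T$. The instances of Theorem \ref{thm:lower} have Gaussian coefficients, so Gaussianity alone does not improve the minimax rate.

\subsection{Unreliable Actuators}

Let $x_{t+1}=Ax_t+B\operatorname{diag}(b_t)u_t+w_t$, where $A$ and $B$ are unknown with $\|A\|,\|B\|\le\kappa$. The i.i.d.\ vectors $b_t\in\{0,1\}^m$ record which actuators work. They are unobserved, and their coordinates may have any joint law. Since $\|M_t\|\le2\kappa$, condition (ii) holds with $r=1$. Theorem \ref{thm:upper} gives square-root regret with polynomial dependence on $m$, although the system has up to $2^m$ hidden modes.

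\section{Conclusion}\label{sec:con}

We have determined the minimax regret of LQ control with multiplicative noise in the horizon, both dimensions and the effective rank of the noise. The state may be heavy-tailed, but the quantities to be learned are quadratic, so they can be estimated on a bounded set. The remaining difficulty is that second moments can reveal themselves through one scalar per step, and a TD method is then optimal.

Several questions remain. We have not optimized the dependence on $\kappa$, and the polynomial after which our bounds match has high degree. Our results concern expected regret, and they assume a known stabilizing gain. The distribution of the realized regret, which should depend on the tail index of the optimally controlled state, is open. So is the transition between the two regimes of Section \ref{sec:ext}.

\appendix

\section*{Appendix A. Connections with Additive Noise}

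Suppose that $M$ is deterministic and $w\sim\mathcal N(0,I)$. The variance in Assumption \ref{ass}(ii) is then $4|PMz|^2+2\|P\|_F^2\le C(n+|z|^2)$, so such systems have $r=n$. Theorem \ref{thm:upper} gives $mn\sqrt T$ for them, which exceeds the rate of \citet{SF20} by $\sqrt n$. Informally, regressing $x_{t+1}$ on $z_t$ uses $n$ measurements per step, while a TD error uses one. This resembles the gap found by \citet{TR19}. Theorem \ref{thm:lower} with $r=n$ shows that no method avoids this factor in the worst case once multiplicative noise is allowed.

\section*{Appendix B. Standard Results Employed in the Proofs}

\textbf{B1. Freedman's inequality} \citep{Fre75}. Suppose a real martingale starts at zero, has increments bounded by $b$ in absolute value, and has predictable quadratic variation at most $V$ at time $N$. With probability at least $1-2e^{-\ell}$, its absolute value at time $N$ is at most $\sqrt{2V\ell}+b\ell$.

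\medskip\noindent
\textbf{B2. The van Trees inequality} \citep{GL95}. Consider a model whose density is continuously differentiable in $\theta\in[-b,b]^d$, with centered score and Fisher information matrix $\mathcal I(\theta)$. Give the coordinates of $\theta$ independent priors with density $b^{-1}\cos^2(\pi\theta_i/(2b))$. Every estimator satisfies $\E(\hat\theta_i-\theta_i)^2\ge1/(\E\,\mathcal I_{ii}+\pi^2/b^2)$. By the Cauchy--Schwarz inequality,
\[
\E|\hat\theta-\theta|^2\ge\frac{d^2}{\E\tr\mathcal I+d\pi^2/b^2}.
\]

\medskip\noindent
\textbf{B3. Gaussian inequalities.} A chi-squared variable with $d$ degrees of freedom is at most $d/2$ with probability at most $e^{-d/16}$ \citep{LM00}. If $h\ge0$ is radial and nonincreasing and $w\sim\mathcal N(0,I)$, then $\E h(y+w)$ is nonincreasing in $|y|$ \citep{And55}. A quadratic polynomial $\varphi$ of a Gaussian vector satisfies $(\E\varphi^4)^{1/2}\le9\,\E\varphi^2$ \citep[Chapter 5]{Jan97}.

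The last fact verifies Assumption \ref{ass}(iii) for $w\sim\mathcal N(0,W)$ with $W\succeq I$. With $F'=W^{1/2}FW^{1/2}$ and $(\tr F')^2\le n\|F'\|_F^2$,
\[
\E\varphi^2=2\|F'\|_F^2+b^\top Wb+(b_0+\tr F')^2\ge\tfrac13\big(\|F\|_F^2+|b|^2+b_0^2/n\big).
\]
By the Cauchy--Schwarz and Markov inequalities, the truncation removes at most $9(\tr W/(\kappa n))^{1/2}\E\varphi^2$. This is at most $\frac12\E\varphi^2$ when $\kappa\ge324\tr W/n$.

\medskip\noindent
\textbf{B4. The von Mises--Fisher law} \citep[Chapter 9]{MJ00}. Let $\theta$ have density proportional to $e^{\lambda\theta_1}$ on the unit sphere of $\R^n$. Then $\E\theta\theta^\top=\operatorname{diag}(1-(n-1)a,a,\dots,a)$, where $a=I_{n/2}(\lambda)/(\lambda I_{n/2-1}(\lambda))$ and $I_\nu$ is the modified Bessel function. The relations $I_{\nu-1}=(2\nu/\lambda)I_\nu+I_{\nu+1}$ and $0\le I_{\nu+1}\le I_\nu$ give $1/(n+\lambda)\le a\le1/n$. Hence $\E\theta\theta^\top\succeq I/(n+\lambda)$.

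\section*{Appendix C. Proofs of Statements}

We repeatedly use two consequences of Assumption \ref{ass}. First, a good gain has $I+K^\top K\preceq P_K\preceq2\kappa I$. Second, condition (ii) with $P=I$ gives
\begin{equation}\label{eq:fourth}
\E\big[|x_{t+1}|^4\mid\f_t\big]\le2\kappa^2(n+|z_t|^2)^2 .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:ric}}

The maps $\mathcal R$ and $H_K$ are monotone, and $\mathcal R(P)\preceq H_K(P)$. Thus $\mathcal R^j(0)$ increases and stays below $P_K$ for every stabilizing $K$. Its limit $P^*$ is a fixed point by continuity, and $Q\preceq P^*\preceq P_{K_0}$. In particular, $I\preceq H^*\preceq2\kappa^2I$.

Let $E=K-K^*$ and $a=2\kappa^2\|E\|^2\le1/2$. By \eqref{eq:square},
\[
H_K(P^*)=P^*+E^\top H^*_{uu}E\preceq P^*+a\,\Pi_K^\top S\Pi_K .
\]
Rearranging gives $H_K(P^*/(1-a))\preceq P^*/(1-a)$. The iterates $H_K^{\,j}(0)$ therefore stay below $P^*/(1-a)$. So $P^*\preceq P_K\preceq P^*/(1-a)$, which proves the remaining claims. \qed

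\subsection*{Proof of Lemma \ref{lem:stab}}

\emph{Moments.} Let $V(x)=x^\top P_Kx$ and $U_t=V(x_t)+n$. Since $H_K(P_K)=P_K$,
\begin{equation}\label{eq:contract}
\E\,V(M\Pi_Kx)\le V(x)-|x|^2\le\big(1-\tfrac1{2\kappa}\big)V(x).
\end{equation}
Using $|\xi_t|\le1$, Young's inequality and \eqref{eq:fourth}, we find constants $C_1,C_2\ge1$ such that
\begin{equation}\label{eq:drift}
\E[U_{t+1}\mid\f_t]\le\big(1-\tfrac1{3\kappa}\big)U_t+C_1n,\qquad\E[U_{t+1}^2\mid\f_t]\le C_2U_t^2 .
\end{equation}
The first inequality gives (i) for $p=2$. Put $L_0=12\kappa C_1n$. On $\{U_t>L_0\}$, we have $\E[U_{t+1}\mid\f_t]\le(1-\frac1{4\kappa})U_t$. H\"older's inequality then gives
\[
\E[U_{t+1}^{1+\gamma}\mid\f_t]\le\big(1-\tfrac1{4\kappa}\big)^{1-\gamma}C_2^\gamma\,U_t^{1+\gamma}\le\big(1-\tfrac1{8\kappa}\big)U_t^{1+\gamma},
\]
provided $\gamma=\gamma(\kappa)$ is small enough. On $\{U_t\le L_0\}$, the left side is at most $Cn^{1+\gamma}$. Iterating proves (i) for $p=2+2\gamma$.

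\emph{Coupling.} Drive two trajectories by the same noise, with controls $Kx_t+\xi_t$ and $Kx_t'+\xi_t'$, where $\xi$ and $\xi'$ are adapted and square-integrable. Apply \eqref{eq:contract} and the triangle inequality for the norm $(\E V(\cdot))^{1/2}$ to their difference. This gives
\begin{equation}\label{eq:couple}
\|x_t-x_t'\|_{L^2}\le Ce^{-ct}\|x_0-x_0'\|_{L^2}+C\sum_{s<t}e^{-c(t-s)}\|\xi_s-\xi_s'\|_{L^2}.
\end{equation}
Extend the noise to negative times. By \eqref{eq:couple} and (i), the solutions with $\xi\equiv0$ started from zero at time $-j$ converge in $L^2$ as $j\to\infty$. The limit $(\bar x_t)$ is stationary, and we call its law $\mu_K$. By \eqref{eq:drift}, $\int|x|^2\dd\mu_K\le3\kappa C_1n=L_0/4$.

\emph{Excitation.} Suppose that $|x_{t-1}|^2\le L_0$. With conditional probability at least $1/2$, the vector $y=M_{t-1}z_{t-1}$ satisfies $|y|^2\le Cn$. Choose $L=Cn$ so large that this bound and $|w_{t-1}|^2\le\kappa n$ imply $|x_t|^2\le L$. Since $w_{t-1}$ is independent of $y$, Assumption \ref{ass}(iii) applies to $w\mapsto\varphi(y+w)$. Therefore, on $\{|x_{t-1}|^2\le L_0\}$,
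\begin{equation}\label{eq:excite}
\E\big[\varphi(x_t)^2\one\{|x_t|^2\le L\}\mid\f_{t-1}\big]\ge
\begin{cases}|b|^2/(2\kappa)&\text{if }\varphi(x)=b^\top x,\\ \|\varphi\|^2/\pl&\text{if }\deg\varphi\le2.\end{cases}
\end{equation}
Here $\|\varphi\|$ is the Euclidean norm of the coefficients. The second case uses the fact that translation by $-y$ acts on coefficients with norm at most $\pl$. The first case, stationarity and $\mu_K(|x|^2\le L_0)\ge3/4$ prove (ii).

\emph{Averages.} By \eqref{eq:couple}, the function $x\mapsto\E[h(\bar x_j)\mid\bar x_0=x]$ is $Ce^{-cj}$-Lipschitz. Hence $|\operatorname{Cov}(h(\bar x_0),h(\bar x_j))|\le Cne^{-cj}$, and the stationary average has variance at most $Cn/N$. Comparing $x_t$ with $\bar x_t$ by \eqref{eq:couple} proves (iii).

\emph{Cost.} Let $x_t^*$ follow $K^*$ from $x_0$ with the same noise. Its control is $Kx_t^*-Ex_t^*$. By \eqref{eq:couple} and Young's convolution inequality,
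\[
\sum_{t<N}\E|x_t-x_t^*|^2\le C\sum_{t<N}\E|Ex_t^*|^2 .
\]
Since $\|E\|\le C$, it suffices to bound the last sum. Split $x_t^*$ into the solution started from zero and the solution without additive noise. The second-moment matrix of the first increases to $\Sigma^*$. The expected squared norms of the second sum to at most $x_0^\top P^*x_0$. This proves (iv). \qed

\subsection*{Proof of Lemma \ref{lem:critic}}

\emph{Visits to a bounded set.} Let $I_t=\one\{U_t\le L_0\}$, $a=1/(4\kappa)$ and $b=a+\log(1+C_1)$. By \eqref{eq:drift} and $U_t\ge n$, the process $U_t\exp(at-b\sum_{s<t}I_s)$ is a supermartingale. Hence
\[
\Prob\Big(\sum_{s<t}I_s\le\frac{at}{2b}\Big)\le\frac{U_0}n\,e^{-at/2}.
\]
Outside an event of probability $C(1+|x_0|^2)e^{-cN}$, at least $cN$ indices $1\le t<N$ thus have $|x_{t-1}|^2\le L_0$.

\emph{The Gram matrix.} Write $\psi_t=\one\{|x_t|^2\le L\}\psi(\zeta_t)$. We claim that $\E[\psi_t\psi_t^\top\mid\f_{t-1}]\succeq I/\pl$ at each such index. In evaluating mode, this is \eqref{eq:excite}.

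In optimizing mode, let $(e_\alpha)$ be the functions $1$, $\xi_i$, $\xi_i\xi_j$ $(i<j)$ and $\xi_i^2-\E\xi_i^2$, normalized in $L^2$. They are orthonormal, and their coefficients are at most $\pl$. For a quadratic polynomial $\varphi$ in $z$, write $\varphi(x,Kx+\xi)=\sum_\alpha\varphi_\alpha(x)e_\alpha(\xi)$. The average of $\varphi^2$ over $\xi$ is $\sum_\alpha\varphi_\alpha(x)^2$. Substituting $\xi=u-Kx$ shows that $\|\varphi\|^2\le\pl\sum_\alpha\|\varphi_\alpha\|^2$. Applying \eqref{eq:excite} to each $\varphi_\alpha$ proves the claim.

The entries of $\psi_t$ are at most $\pl$. By B1 and a union bound, $\sum_{1\le t<N}\psi_t\psi_t^\top$ is within $\pl\cdot(\sqrt{N\ell}+\ell)$ of its compensator, except with probability $\pl\cdot e^{-\ell}$. For $N\ge\pl\cdot\ell^2$, we obtain
\begin{equation}\label{eq:gram}
\sum_{t<N}\psi_t\psi_t^\top\succeq(N/\pl)\,I .
\end{equation}

\emph{The responses.} Let $Y_t$ be an entry of $x_{t+1}x_{t+1}^\top\one\{|x_{t+1}|^2\le\sqrt N\}$. On $\{|x_t|^2\le L\}$, \eqref{eq:fourth} shows that its conditional variance is at most $\pl$. It also shows that the truncation changes its conditional mean by at most $\pl/\sqrt N$. Since $|Y_t|\le\sqrt N$, B1 gives
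\[
\Big|\sum_{t<N}\psi_t\big(Y_t-\E[Y_t\mid\f_t]\big)\Big|\le\pl\cdot\ell\sqrt N
\]
for all entries, except with probability $\pl\cdot e^{-\ell}$. Equation \eqref{eq:fit} is linear in $P$. Together with \eqref{eq:gram}, this gives, simultaneously for all symmetric $P$,
\begin{equation}\label{eq:op}
\|F(P)-F_0(P)\|+|J(P)-\tr(PW)|\le\varepsilon'\|P\|,\qquad\varepsilon'=\pl\cdot\ell/\sqrt N .
\end{equation}
Here $F_0(P)$ is $\E[M^\top PM]$ in optimizing mode, and $\Pi_K^\top\E[M^\top PM]\Pi_K$ in evaluating mode.

\emph{Value iteration.} Consider the optimizing mode. Let $P^{(i)}=\mathcal R^i(0)$ and $\vartheta=3\kappa\varepsilon'$. We may assume $\vartheta\le1/2$. Suppose that $(1-\vartheta)P^{(i)}\preceq\hat P_i\preceq(1+\vartheta)P^{(i)}$, which holds for $i=0$. Then $\|\hat P_i\|\le3\kappa$, so \eqref{eq:op} and $S\succeq I$ imply
\[
(1-\vartheta)H(P^{(i)})\preceq\hat H_i\preceq(1+\vartheta)H(P^{(i)}).
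\]
Minimizing over $u$ gives the hypothesis for $i+1$.

The map $\mathcal R$ is concave, and $\mathcal R(0)\succeq I\succeq P^*/(2\kappa)$. Hence $\mathcal R(\alpha P^*)\succeq(\alpha+\frac{1-\alpha}{2\kappa})P^*$ for $\alpha\in[0,1]$. It follows that $P^*-P^{(i)}\preceq(1-\frac1{2\kappa})^iP^*$. At the final index, $\|\hat H-H^*\|\le C(\varepsilon'+1/N)$.

In evaluating mode, the same argument applies with $H_K$, $\Pi_K^\top S\Pi_K$ and $P_K$ in place of $\mathcal R$, $S$ and $P^*$, and with no minimization. The bound on $\hat J$ follows from \eqref{eq:op}. \qed

\subsection*{Proof of Lemma \ref{lem:actor}}

Lemma \ref{lem:ric} gives $\|\hat P-P^*\|\le\varepsilon_2+C\varepsilon_1^2$. Since $H^*_{ux}=-H^*_{uu}K^*$,
\[
\|G-H^*_{uu}(K-K^*)\|\le C(\varepsilon_2+\varepsilon_1^2).
\]
In particular, $\|G\|\le C\varepsilon_1$. Also $\|\hat H_{uu}^{-1}\|\le2$ and $\|I-\hat H_{uu}^{-1}H^*_{uu}\|\le2\varepsilon_1$. Therefore
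\begin{equation}\label{eq:det}
\|K-\hat H_{uu}^{-1}G-K^*\|\le C(\varepsilon_2+\varepsilon_1^2).
\end{equation}

Write $\chi_t=\chi(x_t)$. Expanding the quadratic form gives
\[
\E[\delta_t\mid\f_t]=x_t^\top\big(H_K(\hat P)-\hat P\big)x_t+\tr(\hat PW)-\hat J+2\eta\chi_t\sigma_t^\top Gx_t+\eta^2\chi_t^2\sigma_t^\top H(\hat P)_{uu}\sigma_t .
\]
This proves \eqref{eq:pg}. On $\{\chi_t>0\}$, we have $|x_t|^2\le Cn$. Moreover, $\|H_K(\hat P)-\hat P\|\le C\varepsilon_2\le C/n$ and $\eta|\sigma_t|\le1$. The display is thus at most $C\sqrt n$ in absolute value, and $\E[\delta_t^2\mid\f_t]\le Cv$ on this event.

Let $\Gamma'=N^{-1}\sum_{t<N}\chi_t^2x_tx_t^\top$ and $Z=\sum_{t<N}\delta_t\chi_t\sigma_tx_t^\top-2\eta NG\Gamma'$. By \eqref{eq:pg}, $Z$ is a sum of martingale differences. Cross terms vanish, centering reduces second-moment matrices, and $|\sigma_t|^2=m$. Hence
\[
\E\,Z^\top Z\preceq m\sum_{t<N}\E\big[\delta_t^2\chi_t^2x_tx_t^\top\big]\preceq CmvN\,\E\Gamma' .
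\]
The entries of $\chi(x)^2xx^\top$ are $\pl$-Lipschitz. Lemma \ref{lem:stab}(iii), with $\bar\xi=\eta\sqrt m$, gives $\E\|\Gamma'-\hat\Gamma\|^2\le C\beta^2$. Since $\hat\Gamma\succeq(g/2)I$,
\[
\|\hat\Gamma^{-1}(\E\Gamma')\hat\Gamma^{-1}\|\le\frac2g+\frac{C\beta}{g^2}.
\]
Finally,
\[
\tilde K-K^*=\big(K-\hat H_{uu}^{-1}G-K^*\big)-\hat H_{uu}^{-1}G(\Gamma'-\hat\Gamma)\hat\Gamma^{-1}-\frac{\hat H_{uu}^{-1}Z\hat\Gamma^{-1}}{2\eta N}.
\]
For a sum $X=X_1+X_2+X_3$, we have $X^\top X\preceq3\sum_iX_i^\top X_i$. By \eqref{eq:det} and the bounds above, the three values of $\|\E X_i^\top X_i\|$ are at most $C(\varepsilon_2^2+\varepsilon_1^4)$, $C\varepsilon_1^2\beta^2/g^2$ and $Cmv(1+\beta/g)/(g\eta^2N)$. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $p=2+2\gamma$. Consider one run of length $T\ge T_0$, with time counted from its start. We allow a random initial state with $\E|x_0|^p\le Tn^{p/2}$, and we prove that
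\begin{equation}\label{eq:run}
D_T\le Cmn^{3/2}\sqrt{T/r}+\pl\cdot T^{2/5}+C\E|x_0|^2,\qquad\E|x_T|^p\le Cn^{p/2}.
\end{equation}
The finitely many conditions imposed on $T$ below all hold for $T\ge T_0$ with a suitable $T_0\le\pl$. They include $N_1+2N\le T$ and $\eta^2m\le1$.

\emph{Step 1: the first stage.} Take $\ell=(4+1/\gamma)\log T$ in Lemma \ref{lem:critic}. There is an event $\ev_1$, determined by stage 1, with $\Prob(\ev_1^c)\le T^{-2-1/\gamma}$ and on which
\[
\|K_1-K^*\|+\|\hat H-H^*\|\le\varepsilon_1:=\pl\cdot T^{-3/16}\log T\le\min\{\varepsilon_0/4,\,n^{-1/2}\}.
\]
Here we used that $-\hat H_{uu}^{-1}\hat H_{ux}$ is within $C\|\hat H-H^*\|$ of $K^*$. It is then good, so it is not replaced by $K_0$. By Lemma \ref{lem:stab}(i), stage 1 contributes at most $C(nN_1+\E|x_0|^2)$ to $D_T$, and $\E|x_{N_1}|^p\le Cn^{p/2}$.

Define the \emph{unguarded} process by running the algorithm without its guard, on the same randomness. Its states agree with the actual ones up to time $\tau$. On $\ev_1$, both $K_1$ and $K_2$ are within $\varepsilon_0$ of $K^*$, whatever happens in stages 2 and 3. Both are therefore good. Applying Lemma \ref{lem:stab}(i) to each stage shows that the unguarded process satisfies
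\begin{equation}\label{eq:ideal}
\E[\one_{\ev_1}|x_t|^p]\le Cn^{p/2},\qquad N_1\le t\le T.
\end{equation}

\emph{Step 2: the guard.} All the gains have norm at most $C$ on every outcome. For $t>N_1$, we thus have $|z_{t-1}|^2\le C\Lambda$ on $\{\tau\ge t\}$. Combining \eqref{eq:fourth} on $\ev_1^c$ with \eqref{eq:ideal} on $\ev_1$ gives
\begin{equation}\label{eq:guard}
\E[|x_t|^p\one\{\tau\ge t\}]\le Cn^{p/2}+C\Prob(\ev_1^c)\Lambda^{1+\gamma}\le Cn^{p/2}.
\end{equation}
By Step 1, this also holds for $t=N_1$.

After $\tau$, the gain is $K_0$. By Lemma \ref{lem:stab}(i) and $|x_\tau|^2>\Lambda\ge nT$, these steps contribute to $D_T$ at most
\[
C\,\E\big[(|x_\tau|^2+nT)\one\{\tau<T\}\big]\le C\Lambda^{-\gamma}\sum_{t=N_1}^{T-1}\E[|x_t|^p\one\{\tau=t\}]\le Cn .
\]
The steps $N_1\le t<\min\{\tau,T\}$ on $\ev_1^c$ contribute at most $CT\Lambda\Prob(\ev_1^c)\le Cn$. Lemma \ref{lem:stab}(i) and \eqref{eq:guard} also give
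\[
\E|x_T|^p\le Cn^{p/2}+C\sum_{t=N_1}^Te^{-c(T-t)}\E[|x_t|^p\one\{\tau\ge t\}]\le Cn^{p/2},
\]
which is the second claim in \eqref{eq:run}. The terms of $D_T$ are nonnegative, so it remains to bound stages 2--4 of the unguarded process on $\ev_1$.

\emph{Step 3: evaluation and probing.} By \eqref{eq:ideal}, stages 2 and 3 contribute at most
\[
CNn\varepsilon_1^2+2m\eta^2N\le\pl\cdot T^{3/8}\log^2T+2mn^{3/2}\sqrt{T/r}.
\]
Let $\Gamma$ correspond to $K_1$. Lemma \ref{lem:stab}(ii) gives $\Gamma\succeq gI$ with $g=c$. Let $\ev_2\subseteq\ev_1$ be the event that $\|\hat\Gamma-\Gamma\|\le g/2$ and that the conclusion of Lemma \ref{lem:critic} holds in stage 2, with error
\[
\varepsilon_2:=\pl\cdot T^{-3/8}\log T\le\min\{\varepsilon_1,1/n\}.
\]
Lemma \ref{lem:stab}(iii) and \eqref{eq:ideal} give $\E[\one_{\ev_1}\|\hat\Gamma-\Gamma\|^2]\le\pl/N$. Hence $\Prob(\ev_1\setminus\ev_2)\le\pl/N$.

On $\ev_2$, apply Lemma \ref{lem:actor} conditionally on the start of stage 3, with $v=Cn^2/r$. We have $\E[\one_{\ev_2}\beta^2]\le\pl\cdot T^{-1/4}\le g^2$. Therefore
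\begin{equation}\label{eq:B}
\mathcal B:=\big\|\E[\one_{\ev_2}(\tilde K-K^*)^\top(\tilde K-K^*)]\big\|\le\frac{Cmn^2}{r\eta^2N}+\pl\cdot T^{-5/8}\log^4T .
\end{equation}

\emph{Step 4: the final stage.} Let $E=K_2-K^*$. By Lemma \ref{lem:stab}(iv) and \eqref{eq:ideal}, stage 4 contributes at most $CT\,\E[\one_{\ev_1}\tr(E\Sigma^*E^\top)]+Cn$. The matrix $\Sigma^*$ is deterministic, with $\tr\Sigma^*\le Cn$. We split the expectation into three parts.
\begin{itemize}
\item The part on $\ev_1\setminus\ev_2$ is at most $Cn\Prob(\ev_1\setminus\ev_2)\le\pl/N$.
\item The part on $\ev_2$ where $\tilde K$ is accepted is at most $Cn\mathcal B$.
\item On $\ev_2$, rejection implies $\|\tilde K-K^*\|>\varepsilon_0/4$, which has probability at most $Cn\mathcal B$. In that case $K_2=K_1$ and $\tr(E\Sigma^*E^\top)\le Cn\varepsilon_1^2\le C$.
\end{itemize}
Thus stage 4 contributes at most $CTn\mathcal B+\pl\cdot T^{1/4}$. Substituting \eqref{eq:B} and $\eta^2N=\sqrt{n^3T/r}$ proves \eqref{eq:run}, since $T^{3/8}\log^4T\le CT^{2/5}$.

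\emph{Step 5: successive runs.} We may take $T_0$ larger than the constant in the second part of \eqref{eq:run}. By induction, every run then satisfies the condition on its initial state, and starts with $\E|x_0|^2\le Cn$. For an arbitrary horizon $T$, sum \eqref{eq:run} over all runs begun before $T$. Their lengths grow geometrically and are at most $T+T_0$. The theorem follows from \eqref{eq:reg}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Put $a=1/16$ and $n'=n-k\ge n/2$. Note that $r/3\le k\le r$, $\tr W\le2n$ and $\frac a2|z|^2\le q(z)\le\frac{3a}2|z|^2$.

\emph{Step 1: the systems.} Let $\alpha(P)=k^{-1}\sum_{i\le k}P_{ii}$. Then $\E[M^\top PM]=\alpha(P)\Sigma_\Theta$, and so $P_{K_0}=I/(1-a)$. With $\bar\Theta=[0\;\;\Theta]$ and $\alpha=\alpha(P^*)$, the Riccati equation reads
\[
P^*=(1+a\alpha)I-\frac{a^2\alpha^2}{1+a\alpha}\,\bar\Theta^\top\bar\Theta .
\]
The first $k$ columns of $\bar\Theta$ vanish, so $\alpha=1+a\alpha$. It follows that $K^*x=-a\Theta y$.

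Given $z$, the next state is centered Gaussian with covariance $V=\operatorname{diag}((\omega+q/k)I_k,I_{n'})$. The variance in Assumption \ref{ass}(ii) is at most
\[
2\tr V^2\le\frac{2(n+|z|^2)^2}k+2n\le\frac{12(n+|z|^2)^2}r .
\]
Condition (iii) follows from B3. Hence Assumption \ref{ass} holds.

\emph{Step 2: from $D_T$ to regret.} We may assume that the expected cost is finite for every $\Theta$. Let $e_t=u_t-K^*x_t$. Then $|z_t|^2\le2|x_t|^2+2|e_t|^2$ and $\Sigma_\Theta\preceq\alpha\Sigma_\Theta\preceq I/8$. For $t<T$, it follows that $\E|x_{t+1}|^2\le\frac14\E|x_t|^2+\frac14D_T+2n$, and hence $\E|x_t|^2\le(D_T+8n)/3$. Therefore
\[
\E\,x_T^\top P^*x_T\le J^*+\tfrac18\E|z_{T-1}|^2\le\tfrac13D_T+3n .
\]
Since $H^*_{uu}\succeq I$, the identity in \eqref{eq:reg} gives
\begin{equation}\label{eq:lowreg}
\Reg_T\ge\tfrac23D_T-3n .
\end{equation}

\emph{Step 3: probing against estimation.} Treat the learner's random seed as part of the data, and let $\mathcal I(\Theta)$ be the Fisher information of the first $T$ steps. Suppose that, for some $\iota>0$ and with $D_*=mn\sqrt{T/\iota}$,
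\begin{equation}\label{eq:info}
\tr\mathcal I(\Theta)\le\iota\,\E_\Theta\sum_{t<T}|u_t|^2+\iota D_*\quad\text{for all }\Theta,\qquad D_*\le T/4,\qquad T\ge2 .
\end{equation}
Use the prior of B2 with $d=mn'$ and $b^2=D_*/(Td)$. On its support, $\|\Theta\|_F^2\le D_*/T\le1/4$. Let $\bar D$ be the prior average of $D_T$. Since $u_t=e_t-a\Theta y_t$, the average of $\E_\Theta\sum_t|u_t|^2$ is at most $2\bar D+2a^2D_*$. Also $d\pi^2/b^2=\pi^2d^2T/D_*\le\pi^2\iota D_*$. Every estimator therefore satisfies
\[
\E\|\hat\Theta-\Theta\|_F^2\ge\frac{d^2}{\iota(2\bar D+11D_*)}.
\]

For $t\ge1$, the vector $y_t$ is standard normal and independent of $\Theta$, the seed, the earlier states and $x_t^\circ$. Let $\E_y$ integrate over $y_t$ alone. Then $\hat\Theta_t=-a^{-1}\E_y[u_ty_t^\top]$ is a function of the data, and Bessel's inequality gives
\[
\E_y|u_t+a\Theta y_t|^2\ge a^2\|\hat\Theta_t-\Theta\|_F^2 .
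\]
Sum over $1\le t<T$ and use $(T-1)d^2\ge Tm^2n^2/8=\iota D_*^2/8$. We obtain $\bar D(2\bar D+11D_*)\ge a^2D_*^2/8$, and hence $\bar D\ge a^2D_*/104$. By \eqref{eq:lowreg},
\begin{equation}\label{eq:lowfinal}
\sup_\Theta\Reg_T\ge\frac{a^2}{156}D_*-3n .
\end{equation}

\emph{Step 4: the information.} The scores of successive steps are martingale differences, so their expected conditional informations add. Only the law of $x_{t+1}^\circ$ depends on $\Theta$, and it does so through $q=q(z_t)$. Let $i(q)$ be its Fisher information for $q$. Since $\partial q/\partial\Theta=2auy^\top$, one step has information trace
\begin{equation}\label{eq:step}
\mathcal J=4a^2|u|^2|y|^2\,i(q).
\end{equation}
For $\mathcal N(0,(\omega+q/k)I_k)$, we have $i(q)=k/(2(k\omega+q)^2)$. Thus
\[
\mathcal J\le\frac{8k|u|^2|y|^2}{(32k\omega+|z|^2)^2}.
\]
Take $\iota=32k/n$. In case (a), the denominator is at least $128n|y|^2$, so $\mathcal J\le\iota|u|^2$.

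In case (b), $\mathcal J\le\iota|u|^2$ whenever $|y|^2\ge n/4$, and $\mathcal J\le2k$ always. At $t=0$ we have $\mathcal J=0$. For $t\ge1$, B3 gives $\Prob(|y_t|^2<n/4)\le e^{-n/32}$. The exceptional steps contribute at most $2kTe^{-n/32}\le2k\sqrt T\le m\sqrt{32knT}=\iota D_*$.

The first condition in \eqref{eq:info} therefore holds in both cases, with $D_*=mn^{3/2}\sqrt{T/(32k)}$. For $T\ge C_0m^2n^3/r$ and $C_0$ large, the other two conditions hold, and $3n$ is at most half the first term in \eqref{eq:lowfinal}. \qed

\subsection*{Proof of Theorem \ref{thm:gauss}}

\emph{Lower bound.} Use \eqref{eq:hard} with $k=\lfloor n/2\rfloor$ and $\omega=1$. Multiply $M_t$ by $\sqrt{s_t}$, where the $s_t$ are independent, unobserved and exponential with mean one. The second moments are unchanged, so $K^*$ and Steps 2--3 of the preceding proof are unchanged. Also $\E|Mz|^4\le6q(z)^2$, so Assumption \ref{ass} holds with $r=1$.

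Given $s$, we have $x^\circ_{t+1}\sim\mathcal N(0,(1+sq/k)I_k)$. Revealing an additional variable can only increase Fisher information. If we reveal $s$, the information for $q$ is at most $\E s^2/(2k)=1/k$. If we instead reveal $sq$, it equals $1/q^2$, because $sq$ is then sufficient and is exponential with mean $q$. Hence
\[
i(q)\le\min\{1/k,1/q^2\}\le\frac1{q\sqrt k}.
\]
By \eqref{eq:step} and $q\ge a|y|^2/2$, we get $\mathcal J\le|u|^2/\sqrt k$. So \eqref{eq:info} holds for large $T$ with $\iota=k^{-1/2}$ and $D_*=mnk^{1/4}\sqrt T$. Inequality \eqref{eq:lowfinal} gives the lower bound.

\emph{Upper bound.} Let $K$ be good, $\rho=\sqrt n$ and $f=\int\chi^2\dd\mu_K$. We first show that
\begin{equation}\label{eq:small}
f\ge f_0(n,\kappa)>0,\qquad\Gamma\succeq cn^{-1/2}f\,I .
\end{equation}
Under $\mu_K$, the state is $y+w$, where $w\sim\mathcal N(0,I)$ is independent of $y$. There is $R_0=C\sqrt n$ with $\Prob(|y|\le R_0)\ge1/2$. By B3, the positive function $\phi(y)=\E_w\chi(y+w)^2$ is nonincreasing in $|y|$. This proves the first claim, and also that $\E[\phi(y)\one\{|y|\le R_0\}]\ge f/2$.

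Fix $|y|\le R_0$, and consider the probability density proportional to $\chi(x)^2e^{-|x-y|^2/2}$. On $[0,n^{1/4}]$, the density of the radius $s=|x|$ is proportional to
\[
s^{n-1}e^{-s^2/2}\int_{|\theta|=1}\cosh(s\,\theta^\top y)\,\dd\theta .
\]
It is nondecreasing there, because $\sqrt n\le n-1$. Hence $s\ge n^{1/4}/2$ with probability at least $1/2$, and $s\le2n^{1/4}$ always. Given $s$, the direction of $x$ has a von Mises--Fisher law with $\lambda=s|y|\le Cn$. By B4, the second-moment matrix of $x$ is at least $cn^{-1/2}I$. Multiplying by $\phi(y)$ and averaging over $|y|\le R_0$ proves \eqref{eq:small}.

Next, for $0\preceq P\preceq I$, expanding the quadratic form gives
\[
\Var\big((Mz+w)^\top P(Mz+w)\big)\le3\big(\E|Mz|^4+4\E|Mz|^2+2n\big)\le C(n+|z|^4).
\]
Here $\E|Mz|^4\le2\kappa^2|z|^4$ follows from \eqref{eq:fourth}, Jensen's inequality and scaling $z$ to infinity. On $\{\chi(x_t)>0\}$, we have $|z_t|^2\le C\sqrt n$. We may therefore take $v=Cn$ and $g=cn^{-1/2}f$ in Lemma \ref{lem:actor}.

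We now repeat the proof of Theorem \ref{thm:upper} with $n,m,\kappa$ fixed and $T\to\infty$. All error terms are uniform over the systems, because $f\ge f_0$. Steps 1 and 2 are unchanged, since they use only $\eta^2m\le1$.

Add the condition $|\hat f-f|\le f/2$ to $\ev_2$. Lemma \ref{lem:stab}(iii) still gives $\Prob(\ev_1\setminus\ev_2)=O(1/N)$, so probing on that event costs $O(1)$. On $\ev_2$, for large $T$,
\[
\tfrac23n^{5/4}\sqrt T\le\eta^2Nf\le2n^{5/4}\sqrt T,\qquad\eta^2=O(T^{-1/4}).
\]
Applying Lemma \ref{lem:stab}(iii) to $\chi^2$ bounds the cost of probing on $\ev_2$:
\[
2m\,\E\Big[\one_{\ev_2}\eta^2\sum_{t\in\text{stage 3}}\chi(x_t)^2\Big]\le4mn^{5/4}\sqrt T+o(\sqrt T).
\]
On $\ev_2$, we also have $g\eta^2N\ge cn^{3/4}\sqrt T$. Lemma \ref{lem:actor} thus gives $\mathcal B\le Cmn^{1/4}T^{-1/2}+o(T^{-1/2})$. By Step 4, the final stage contributes at most $Cmn^{5/4}\sqrt T+o(\sqrt T)$. All other terms are $o(\sqrt T)$, and summing over the runs completes the proof. \qed

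\end{document}
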